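\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\im}{im}

\title{Calculus on Random MDPs: A Few Environments\\ Determine the Reward up to Potential Shaping}
\author{Claude}
\date{Autonomous unpublished manuscript}

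\begin{document}
\maketitle

\begin{abstract}
Potential shaping is the only way to add to a reward function without affecting behavior under any transition dynamics. A reward learner, however, sees only a few environments, and many other reward errors can hide in those. Existing guarantees depend on a rank, angle or eigenvalue condition on the training environments. We prove that local randomness in the dynamics suffices, on every finite transition graph. Suppose there are $N$ allowed transitions, the effective horizon is $H$, and each next-state distribution retains an amount $\sigma$ of randomness given all the others. Then $O(H^2\sigma^{-1}\log N)$ environments determine every reward function up to potential shaping, with a condition number that depends only on $H$ and $\sigma$. No smaller power of $H^2/\sigma$ suffices. As an application, a number of expert queries nearly linear in the number of states yields a reward that is near-optimal under all dynamics compatible with the graph. We also determine how much $k$ random environments can amplify systematic errors in the demonstrations. For $\sigma=1/H$ and a wide range of $k$, the worst-case factor is $N^{\Theta(\log H/\log k)}$, up to powers of $H$.
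\end{abstract}

\section{Introduction}

A main reason to learn a reward function instead of a policy is that the reward should remain useful when the dynamics change \citep{fu2018}. This only works if the errors that go unnoticed in training are also harmless elsewhere.

One kind of error is always harmless: \emph{potential shaping} preserves optimal policies under arbitrary dynamics, and no other additive transformation does \citep{ng1999}. \Citet{jenner2022} interpreted potential shaping as a gradient on the graph of allowed transitions. They showed that it is already singled out by the dynamics compatible with that graph, and asked how much further the assumptions can be weakened. Both results concern exact invariance over a continuum of environments. Reward learning needs a statement about approximate invariance over a few environments, which the learner typically does not get to design. How many does it take before an error that is small in all of them must be close to potential shaping?

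We answer this question for environments that contain some local randomness. The graph is arbitrary, as is the base environment being perturbed, and the randomness may be correlated across states. Our key observation is that every divergence-free flow on the graph is the expectation of a divergence-free flow that can be realized inside a single random environment, with a variance that does not grow with the graph.

The results are presented in two parts. Section~\ref{sec:upper} constructs these flows and derives our main theorem: logarithmically many environments identify all reward functions up to potential shaping, with a condition number free of the size of the graph. It then turns this into a guarantee for inverse reinforcement learning (IRL). Section~\ref{sec:limits} establishes the limits of random environments. Exact identification sets in much earlier than stable identification, and in between, the condition number can be polynomial in the number of states. Systematic errors in the demonstrations, unlike sampling noise, can be amplified even above the threshold, and we find the exponent of this amplification up to a constant factor. All proofs are in Appendix~\ref{sec:proofs}.

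\section{Related work}

\paragraph{Potential shaping and reward distances}
We build on the calculus of \citet{jenner2022}, from whom we take transition graphs, the discounted gradient and divergence, and the divergence-free canonicalization. Shaping-invariant distances between rewards and their connection to regret are developed by \citet{gleave2021} and \citet{skalse2024starc}. A single environment leaves much more ambiguity than potential shaping \citep{cao2021,skalse2023}, enough to rule out guarantees of transfer. \Citet{skalse2024mis} study this together with misspecified models of the expert.

\paragraph{Learning from several environments}
\Citet{amin2016} identify state-only rewards when the learner can construct arbitrary environments, and \citet{buening2024} design environments adaptively. For given environments, \citet{cao2021} and \citet{rolland2022} characterize exact identifiability, the latter by a rank condition.

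The closest work to ours is by \citet{schlaginhaufen2024}. They show that the rank condition does not ensure transfer from finite data, and bound the transfer error in terms of a principal angle between two environments. \Citet{villin2026} select actively from a finite family of environments. Their bounds involve the smallest eigenvalue of an information matrix, and a bias term for directions the family does not identify. \Citet{liu2026} count the environments needed for full rank in dynamic games, and show that conditioning degrades when the environments are close to each other. \Citet{zhang2024} analyze the singular values of one dense random transition matrix in connection with state-only rewards. To our knowledge, no previous result bounds the conditioning of random environments on general graphs, or determines how many are needed.

\paragraph{Techniques}
Our randomness assumption is modeled on smoothed analysis \citep{spielman2004} and on the finite-energy condition from percolation theory \citep{newman1981}. We use the matrix Chernoff bound \citep{tropp2012}, inverse binomial sampling \citep{degroot1959,opheusden2020}, and an iteration adapted from the golfing scheme of \citet{gross2011}. The new ingredients are the flows of Lemma~\ref{lem:lift} and the constructions behind the lower bounds.

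\section{Preliminaries}

\subsection{Calculus on transition graphs}

A \emph{transition graph} consists of finite sets $\cS$ of states and $\cA$ of actions, a set $\cT\subseteq\cS\times\cA\times\cS$ of allowed transitions, and a discount factor $\gamma\in(0,1)$. We call a pair $z=(s,a)$ a \emph{row}. Throughout, $|\cA|\ge2$ and every row has at least one allowed successor. We write $N:=|\cT|$, $H:=1/(1-\gamma)$, and $D$ for the largest number of successors of a row. Inner products and norms are unweighted, $\log$ is the natural logarithm, and $\delta\in(0,1)$ is a failure probability.

Reward functions are elements of $\R^\cT$ and potentials are elements of $\R^\cS$. The gradient and divergence are
\[
(\grad\Phi)(s,a,s'):=\gamma\Phi(s')-\Phi(s),\qquad
(\Div g)(s):=\sum_{t\text{ leaving }s}g(t)-\gamma\sum_{t\text{ entering }s}g(t).
\]
They satisfy $\ip{g,\grad\Phi}=-\ip{\Div g,\Phi}$, so $\ker(\Div)$ is the orthogonal complement of $\im(\grad)$. The canonicalization $C$ of \citet{jenner2022} is the orthogonal projection onto $\ker(\Div)$. We measure how far a reward error $F$ is from potential shaping by
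\[
d_q(F):=\min_\Phi\norm{F+\grad\Phi}_q .
\]
In particular, $d_\infty(F)\le d_2(F)=\norm{C(F)}_2$.

The discounted returns of $\grad\Phi$ along any infinite trajectory from $s$ are $-\Phi(s)$. The returns $G_F$ of $F$ therefore satisfy
\begin{equation}\label{eq:returns}
|G_F(\tau)-G_F(\tau')|\le 2H\,d_\infty(F)
\end{equation}
whenever $\tau$ and $\tau'$ have the same initial state.

\subsection{What one environment reveals}

An \emph{environment} $P$ assigns to each row $z=(s,a)$ a distribution $p_z=P(\cdot|s,a)$ over its allowed successors. We say that $\hat R$ has \emph{transfer regret} at most $\varepsilon$ for the true reward $R$ if, in every environment and from every initial state, every optimal policy for $\hat R$ is $\varepsilon$-optimal for $R$. By \eqref{eq:returns}, the transfer regret is at most $2H\,d_\infty(\hat R-R)$.

We also treat $P$ as the linear map that takes expected rewards, with adjoint $P^*$:
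\[
(PF)(s,a):=\sum_{s'}P(s'|s,a)F(s,a,s'),\qquad (P^*c)(s,a,s'):=c(s,a)P(s'|s,a).
\]
Both have Euclidean operator norm at most $1$, and $\norm{P^*c}_1=\norm{c}_1$. The part of an error that is visible in $P$ is
\[
d_q^P(F):=\min_\Phi\norm{P(F+\grad\Phi)}_q\le d_q(F).
\]
We call $F$ \emph{invisible} in $P$ if this is zero. By the Bellman equations, that happens exactly when all policies have the same value function under $F$, and the minimizing $\Phi$ is then this value function. So the invisible errors are those that can be added to any reward without changing optimal behavior in $P$.

The standard model of an expert in IRL is the \emph{soft-optimal policy} at temperature $\lambda>0$ \citep{ziebart2010}. It is the unique policy $\pi_{P,R}$ that satisfies
\begin{equation}\label{eq:soft}
\lambda\log\pi_{P,R}=P(R+\grad V)
\end{equation}
for some potential $V$, the soft value function. Consequently,
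\[
d_q^P(\hat R-R)\le\lambda\norm{\log\pi_{P,\hat R}-\log\pi_{P,R}}_q .
\]
Fitting the expert thus controls $d_q^P$, whereas transfer is governed by $d_q$. The difficulty in passing from one to the other is that each environment may use its own potential to hide the error.

\section{Identifying rewards from random environments}\label{sec:upper}

Table~\ref{tab:overview} summarizes our results. In this section, we first define the parameters $\sigma$ and $K$ that appear in it, and then work toward its middle row.

\begin{table}[t]
\centering
\caption{Three senses in which $k$ random environments identify rewards up to potential shaping, at constant failure probability. Here $K=4H^2/\sigma$.}\label{tab:overview}
\medskip
\begin{tabular}{llll}
\toprule
Training error & Environments & Amplification & Results\\
\midrule
Zero & $O(\sigma^{-1}\log N)$ & finite & Proposition~\ref{prop:exact}\\
Small in $L^2$ & $O(K\log N)$ & $\sqrt{2K}$ & Theorems~\ref{thm:main} and~\ref{thm:threshold}\\
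Small in $L^\infty$ & $k\gtrsim(K\log N)^2$ & $2K\,N^{O(\log K/\log k)}$ & Theorems~\ref{thm:sup} and~\ref{thm:suplower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Spread environments}

\begin{definition}
Let $\sigma\in(0,1]$. A random environment $P$ is \emph{$\sigma$-spread} if for every row $z$,
\[
\E\big[p_zp_z^\top\,\big|\,(p_{z'})_{z'\ne z}\big]\succeq\sigma I\qquad\text{almost surely},
\]
where $p_z$ is viewed as a vector indexed by the allowed successors of $z$. We write $K:=4H^2/\sigma$.
\end{definition}

Informally, knowing all other rows does not confine $p_z$ to a lower-dimensional set. For examples, start from any base environment, which may itself be random with arbitrary correlations, and modify each row independently in one of the following ways.
\begin{enumerate}[(a)]
\item With probability $\eta$, replace $p_z$ by the point mass at a uniformly random allowed successor. Then we can take $\sigma=\eta/D$.
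\item Replace $p_z$ by $(1-\eta)p_z$ plus $\eta$ times such a random point mass. Then we can take $\sigma=\eta^2/(3D^2)$.
\item Replace $p_z$ by a uniformly random distribution over the allowed successors. Then we can take $\sigma=1/(D^2+D)$.
\end{enumerate}
On gridworlds and other graphs with bounded $D$, these values do not depend on the number of states.

The conditioning in the definition is essential. If all actions in a state share the same random next-state distribution, then every action-independent reward is invisible, however much that distribution varies.

\subsection{Lifting divergence-free flows}\label{sec:lift}

To see why a few environments might suffice, suppose for a moment that we could design them. Fix two actions $a_0\ne a_1$ and split the rows into
\[
Z_0:=\{(s,a):a\ne a_0\},\qquad Z_1:=\{(s,a):a=a_0\}.
\]
The policy that always plays $a_b$ never uses a row in $Z_b$, so changing those rows leaves its value function unchanged. Start from a deterministic environment and let all rows in $Z_0$ run through their successors in parallel. Then restore them and do the same for $Z_1$. This produces at most $2D-1$ environments, which together use every transition. If $F$ is invisible in all of them, then the potentials hiding it all equal the one for the starting environment, so $F$ is a gradient.

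Random environments do not share entire policies in this way. We can nonetheless use the same split, by working with flows instead of potentials. Suppose $c\in\R^{\cS\times\cA}$ satisfies $\Div(P^*c)=0$. Then $\ip{P^*c,F}=\ip{c,P(F+\grad\Phi)}$ for every $\Phi$, and hence
\begin{equation}\label{eq:test}
|\ip{P^*c,F}|\le\norm{c}_2\,d_2^P(F),\qquad |\ip{P^*c,F}|\le\norm{c}_1\,d_\infty^P(F).
\end{equation}
So each such flow is a measurement of $F$ that can be made in $P$. The following lemma says that any divergence-free flow can be measured this way on average.

\begin{lemma}\label{lem:lift}
Let $P$ be $\sigma$-spread. There is a linear map $L\colon\ker(\Div)\to\R^{\cS\times\cA}$, which is a function of $P$, such that for every $g\in\ker(\Div)$:
\begin{enumerate}[(i)]
\item $\Div(P^*Lg)=0$;
\item $\E[P^*Lg]=g$;
\item $\E\norm{Lg}_2^2\le K\norm{g}_2^2$;
\item $\norm{Lg}_1\le(K-1)\norm{g}_1$.
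\end{enumerate}
\end{lemma}

We first reweight each row so that it carries the right flow in expectation. This creates a random divergence near every row. For rows in $Z_b$, we drain it by following action $a_b$ until discounting has absorbed it. Many of these drainage flows may pass through the same bottleneck. But the route does not depend on the rows in $Z_b$, so the flows are martingale differences and only their variances add up. This is why the shape of the graph plays no role.

\subsection{Stable identification}

Combining Lemma~\ref{lem:lift} with matrix concentration gives our main result.

\begin{theorem}\label{thm:main}
Let $P_1,\dots,P_k$ be independent $\sigma$-spread environments on any transition graph, with $k\ge8K\log(N/\delta)$. With probability at least $1-\delta$, all reward functions $F$ simultaneously satisfy
\begin{equation}\label{eq:main}
\frac1{2K}\norm{C(F)}_2^2\;\le\;\frac1k\sum_{i=1}^k d_2^{P_i}(F)^2\;\le\;\norm{C(F)}_2^2 .
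\end{equation}
\end{theorem}

The environments need not be identically distributed. Since \eqref{eq:main} holds for all $F$ at once, it covers rewards that were fitted to these very environments, by any method. It also gives the divergence-free canonicalization an operational meaning: up to a factor $\sqrt{2K}$, the distance $\norm{C(\hat R)-C(R)}_2$ is the disagreement between $\hat R$ and $R$ that shows up in a few random environments.

Much of the literature considers rewards $r(s,a)$ on the complete graph, where the goal is identification up to a constant \citep{rolland2022,schlaginhaufen2024}. On the complete graph $\sigma\le1/|\cS|$, but for these rewards the factor $|\cS|$ cancels.

\begin{corollary}\label{cor:sa}
Let $\cT=\cS\times\cA\times\cS$ and let $P_1,\dots,P_k$ be independent and $(\eta/|\cS|)$-spread, as in example (a). If $k\ge64H^2\gamma^{-2}\eta^{-1}\log(|\cS||\cA|/\delta)$, then with probability at least $1-\delta$, all $r\in\R^{\cS\times\cA}$ satisfy
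\[
\min_{c\in\R}\sum_{s,a}(r(s,a)-c)^2\le\frac{16H^2}{\gamma^2\eta}\cdot\frac1k\sum_{i=1}^k d_2^{P_i}(r)^2 .
\]
\end{corollary}

\subsection{Learning from demonstrations}

Suppose now that the learner knows $\lambda$ and the training environments. In each of them, it can query the soft-optimal expert $\pi_i:=\pi_{P_i,R}$ for an independent action at any state. It does not need to know the distribution of the environments.

For each $i$ and each row $(s,a)$, the learner queries $\pi_i$ at $s$ until it plays $a$. If $T$ other actions came first, the learner records $-\lambda\sum_{j=1}^T1/j$, which is an unbiased estimate of $\lambda\log\pi_i(a|s)$ \citep{degroot1959}. Let $y_i(s,a)$ be the average of $m$ such records. The estimate $\hat R$ is the divergence-free reward that minimizes
\[
\sum_{i=1}^k\min_{\Phi_i}\norm{P_i(\hat R+\grad\Phi_i)-y_i}_2^2 .
\]

\begin{theorem}\label{thm:learn}
In the setting of Theorem~\ref{thm:main}, let $0<\varepsilon\le4H\lambda$ and
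\[
km\ge\frac{64KH^2\lambda^2}{\varepsilon^2}\log\frac{2N}\delta .
\]
For any $R$, with probability at least $1-2\delta$, we have $\norm{\hat R-C(R)}_\infty\le\varepsilon/(2H)$. In particular, $\hat R$ has transfer regret at most $\varepsilon$.
\end{theorem}

If the experts play every action with probability at least $\pi_{\min}$, the smallest admissible $k$ and $m$ lead to
\[
O\!\left(\frac{|\cS||\cA|\,\lambda^2H^4}{\sigma\,\pi_{\min}\,\varepsilon^2}\log\frac N\delta\right)
\]
queries in expectation. With the other parameters fixed, this is nearly linear in the number of states. The guarantee covers every environment on the graph, including ones that the training distribution never produces.

\section{The limits of random environments}\label{sec:limits}

Two questions remain: whether fewer environments would do, and what happens if the expert is not exactly soft-optimal. We take them in turn.

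\subsection{Identifiable but unstable rewards}

For exact identification, the horizon is irrelevant.

\begin{proposition}\label{prop:exact}
Let $P_1,\dots,P_k$ be independent and $\sigma$-spread, with $k\ge2\sigma^{-1}\log(N/\delta)$. With probability at least $1-\delta$, every $F$ that is invisible in all $P_i$ is a gradient.
\end{proposition}

In other words, the necessity theorem of \citet{ng1999} still holds when ``all dynamics'' is replaced by $O(\sigma^{-1}\log N)$ random ones. This order is optimal: in example (a) with a fixed deterministic base and two successors per row, it takes that many environments just to use each transition once.

One might therefore suspect that the additional factor $H^2$ in Theorem~\ref{thm:main} is an artifact of the proof. It is not.

\begin{theorem}\label{thm:threshold}
For every $\beta\in(0,1)$ there is an $H_0$ with the following property. Let $H\ge H_0$, $\sigma\le1/H$, $2\le k\le\min\{K^\beta,2^{H^{1/4}}\}$ and $n\ge2$. There is a transition graph with $n$ states, two actions and $D\le4$, together with $k$ independent $\sigma$-spread environments, such that with probability at least $9/10$ some $F$ with $C(F)\ne0$ satisfies
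\[
\sum_{i=1}^k d_2^{P_i}(F)^2\le H^3\,n^{-(1-\beta)/2}\,\norm{C(F)}_2^2 .
\]
\end{theorem}

For example, let $\sigma=1/H$ and let $n$ be a large power of $H$. Rewards become identifiable at $O(H\log n)$ environments and stably identifiable at $O(H^3\log n)$. With $H^{2.9}$ environments, a rank test reports success while the condition number is polynomial in $n$.

The construction is based on self-loops. A reward error $v/H$ on a self-loop is worth $v$ in an environment that stays on the loop forever. In an environment that stays for only a step or two, it is worth about $v/H$. If each environment has its own loops, we can thus cancel a visible error of size $v$ in one environment, at the cost of errors of size $v/H$ in about $k\sigma$ others. This multiplies the total squared error by about $k\sigma/H^2$, and the step can be repeated until the graph runs out of states.

\subsection{Misspecified experts}

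Real experts deviate from any model systematically, and possibly in every state. Such errors are naturally measured in the maximum norm.

\begin{definition}
The \emph{amplification factor} $\kappa\in[0,\infty]$ of $P_1,\dots,P_k$ is the smallest constant such that $d_\infty(F)\le\kappa\max_id_\infty^{P_i}(F)$ for all $F$. It is $\infty$ if there is no such constant.
\end{definition}

Call policies $\pi_1,\dots,\pi_k$ \emph{$\varepsilon$-misspecified} for $R$ if $\lambda\norm{\log\pi_i-\log\pi_{P_i,R}}_\infty\le\varepsilon$ for all $i$. Given such policies, \eqref{eq:soft} shows that linear programming can find $\hat R$ and $\Phi_i$ with $\norm{P_i(\hat R+\grad\Phi_i)-\lambda\log\pi_i}_\infty\le\varepsilon$. Then $d_\infty^{P_i}(\hat R-R)\le2\varepsilon$, so the transfer regret is at most $4H\kappa\varepsilon$.

Converting norms in Theorem~\ref{thm:main} would lose a factor $\sqrt{|\cS||\cA|}$. Applying Lemma~\ref{lem:lift} repeatedly, each time to the error left by the previous round, does much better.

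\begin{theorem}\label{thm:sup}
Let $P_1,\dots,P_k$ be independent and $\sigma$-spread, and let $\Lambda:=\log(4N^2/\delta)$. If $j\ge1$ is an integer and $k\ge j\lceil Ke^{\Lambda/j}\rceil$, then $\kappa\le2K^j$ with probability at least $1-\delta$. In particular, if $k\ge(2K\Lambda)^2$, then with the same probability,
\[
\kappa\le2K\,(4N^2/\delta)^{2\log K/\log k}.
\]
\end{theorem}

Choosing $j=\lceil\sqrt{\Lambda/\log K}\rceil$ makes both the number of environments and the amplification at most $2jK\exp\sqrt{\Lambda\log K}$. For fixed $K$, this grows more slowly than any power of $N$. The unusual dependence on $N$ and $k$ is the true one, and no learning algorithm can avoid it.

\begin{theorem}\label{thm:suplower}
Let $H$ exceed an absolute constant, and let $\sigma\le1/H$, $H\le k\le2^{H^{1/4}}$ and $n\ge2$. Set
\[
\kappa_0:=H^{-2}\,n^{\log H/(4\log k)} .
\]
There is a transition graph with $n$ states, two actions and $D\le4$, together with $k$ independent $\sigma$-spread environments, such that with probability at least $9/10$:
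\begin{enumerate}[(i)]
\item $\kappa\ge\kappa_0$.
\item For every $\varepsilon>0$, there are two rewards for which the uniform policies are $\varepsilon$-misspecified, and an environment and initial state in which every policy has regret at least $\kappa_0\varepsilon$ for one of the two.
\end{enumerate}
\end{theorem}

For $\sigma=1/H$ we have $K=4H^3$, and these graphs have $N\le8n$. So in the range of $k$ covered by both theorems, the worst-case amplification is $N^{\Theta(\log H/\log k)}$ up to fixed powers of $H$.

The environments in Theorem~\ref{thm:suplower} are small perturbations of carefully chosen bases. A similar effect occurs even for identically distributed environments that are as random as possible.

\begin{proposition}\label{prop:uniform}
Let $k\ge2$, $M:=4\lceil\log_2k\rceil+10$ and $H\ge32M$. There are arbitrarily large transition graphs with two actions and $D=4$ with the following property. If every row of every environment is an independent, uniformly random point mass, then with probability at least $9/10$,
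\[
\kappa\ge(|\cS|/2)^{1/(48M)}-1 .
\]
\end{proposition}

By contrast, the designed environments of Section~\ref{sec:lift} have $\kappa\le5H$. Indeed, if each of them hides $F$ up to an error $\varepsilon$, then all their potentials are within $2H\varepsilon$ of the one for the starting environment. Random environments therefore cope with sampling noise almost regardless of the size of the graph, but designed ones are more robust to misspecification.

\section{Conclusion}

We have shown that logarithmically many locally random environments leave potential shaping as the only ambiguity in a reward function, and that they do so stably on any transition graph. The threshold for stability is $H^2/\sigma$, well above the threshold $1/\sigma$ for identifiability. Beyond it, rewards learned from noisy demonstrations transfer to all compatible dynamics. Systematic errors can still be amplified, at a rate for which we gave matching exponents.

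Several questions remain open. Theorem~\ref{thm:learn} assumes known training dynamics and access to the expert at every state, and we do not claim that its dependence on $H$ is optimal. For constant $\sigma$, the exponents in Theorem~\ref{thm:sup} and Proposition~\ref{prop:uniform} differ by a factor of order $\log H$. Finally, environments that vary only through a few global parameters are generally not spread, and it would be useful to know which of those families still identify rewards stably.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Identification and learning}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Write $g_z$ for the restriction of $g$ to the transitions of row $z$. When convenient, we extend $g_z$ and $p_z$ by zero to all of $\cT$, so that $g=\sum_zg_z$ and $P^*c=\sum_zc(z)p_z$.

\emph{Reweighting.} Order the rows within $Z_0$ and within $Z_1$. For $z\in Z_b$, let $\cF_z$ be generated by the rows outside $Z_b$ and the rows of $Z_b$ that precede $z$. By the tower property, $\Sigma_z:=\E[p_zp_z^\top\mid\cF_z]\succeq\sigma I$. Define
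\[
u(z):=p_z^\top\Sigma_z^{-1}g_z,\qquad \xi_z:=u(z)p_z-g_z .
\]
Then
\begin{equation}\label{eq:reweight}
\E[\xi_z\mid\cF_z]=0,\qquad
\E[u(z)^2\mid\cF_z]=g_z^\top\Sigma_z^{-1}g_z\le\frac{\norm{g_z}_2^2}\sigma,\qquad
|u(z)|\le\frac{\norm{g_z}_1}\sigma .
\end{equation}

\emph{Draining.} Let $Q_b(s,s'):=P(s'|s,a_b)$. For $f\in\R^\cT$, view $\Div f$ as a row vector and let $\nu:=\sum_{t\ge0}\gamma^t(\Div f)Q_b^t$. Define $A_bf\in\R^{\cS\times\cA}$ to be $\nu(s)$ on the row $(s,a_b)$ and zero on rows with other actions. Then
\begin{equation}\label{eq:drain}
\Div(P^*A_bf)=\nu-\gamma\nu Q_b=\Div f,\qquad
\norm{A_bf}_2\le\norm{A_bf}_1\le(2H-1)\norm f_1 .
\end{equation}
The last inequality uses $\norm{\Div f}_1\le(1+\gamma)\norm f_1$ and $(1+\gamma)H=2H-1$. The operators $A_b$ and $P^*A_b$ depend only on the rows with action $a_b$. These lie outside $Z_b$, so both operators are $\cF_z$-measurable for every $z\in Z_b$. We now set
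\[
Lg:=u-\sum_{b\in\{0,1\}}\sum_{z\in Z_b}A_b\xi_z ,
\]
which is linear in $g$ and satisfies
\[
P^*Lg=g+\sum_{b\in\{0,1\}}\sum_{z\in Z_b}(I-P^*A_b)\xi_z .
\]
Each term of the double sum is divergence-free by \eqref{eq:drain}, and has mean zero given $\cF_z$ by \eqref{eq:reweight}. That proves (i) and (ii).

For (iii), fix $b$. The vectors $A_b\xi_z$ with $z\in Z_b$ form a martingale difference sequence, so they are orthogonal in expectation. Each is the conditionally centered version of $u(z)A_bp_z$, and $\norm{p_z}_1=1$. Thus
\[
\E\norm{A_b\xi_z}_2^2\le\E\big[u(z)^2\norm{A_bp_z}_2^2\big]\le(2H-1)^2\norm{g_z}_2^2/\sigma .
\]
The sums for $b=0$ and $b=1$ are supported on different actions, so $\E\norm{Lg-u}_2^2\le(2H-1)^2\norm g_2^2/\sigma$. Also $\E\norm u_2^2\le\norm g_2^2/\sigma$. Minkowski's inequality gives $\E\norm{Lg}_2^2\le4H^2\norm g_2^2/\sigma$.

For (iv), we have $\norm{\xi_z}_1\le2\norm{g_z}_1/\sigma$ because $\sigma\le1$. Hence
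\[
\norm{Lg}_1\le\frac{1+2(2H-1)}\sigma\norm g_1\le(K-1)\norm g_1 .\qedhere
\]
\end{proof}

We will use the following special case of the matrix Chernoff bound \citep[Theorem~1.1]{tropp2012}. If $X_1,\dots,X_k$ are independent random self-adjoint operators on a $d$-dimensional space, with $0\preceq X_i\preceq I$ and $\E X_i\succeq\rho I$, then
\begin{equation}\label{eq:chernoff}
\Pr\Big[\lambda_{\min}\Big(\sum_iX_i\Big)\le k\rho/2\Big]\le d\,e^{-k\rho/8}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is the inequality $d_2^P\le d_2$. For the lower bound, let $P$ be $\sigma$-spread and $g:=C(F)$. By Lemma~\ref{lem:lift}, \eqref{eq:test} and Cauchy--Schwarz,
\[
\norm g_2^2=\ip{g,F}=\E\ip{P^*Lg,F}\le\E\big[\norm{Lg}_2\,d_2^P(F)\big]\le\sqrt K\,\norm g_2\sqrt{\E\,d_2^P(F)^2}.
\]
Therefore,
\begin{equation}\label{eq:population}
\E\,d_2^P(F)^2\ge\norm{C(F)}_2^2/K .
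\end{equation}
Let $\Pi_i$ be the orthogonal projection onto the orthogonal complement of $\im(P_i\grad)$, so that $d_2^{P_i}(F)=\norm{\Pi_iP_iF}_2$. Let $X_i$ be the operator on $\ker(\Div)$ with quadratic form $\norm{\Pi_iP_iF}_2^2$. Then $0\preceq X_i\preceq I$, and $\E X_i\succeq I/K$ by \eqref{eq:population}. So \eqref{eq:chernoff} gives the lower bound on $\ker(\Div)$, except with probability $Ne^{-k/(8K)}\le\delta$. It extends to all $F$ because both sides are invariant under adding gradients.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sa}]
In this proof, $\norm\cdot$ is the Euclidean norm on $\R^{\cS\times\cA}$. Constants are gradients, so we may assume that $r$ is orthogonal to them. Write a potential as $\Phi=\bar\Phi+\varphi$, where $\bar\Phi$ is its mean, and view $\varphi$ as a function of $(s,a)$. With $c:=(1-\gamma)\bar\Phi$, summing over the next state gives
\[
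\sum_{s,a,s'}\big(r(s,a)+\gamma\Phi(s')-\Phi(s)\big)^2
=|\cS|\big(\norm{r-c-\varphi}^2+\gamma^2\norm\varphi^2\big)
\ge\frac{|\cS|\gamma^2}2\norm{r-c}^2\ge\frac{|\cS|\gamma^2}2\norm r^2 .
\]
By \eqref{eq:population}, $\E\,d_2^{P_i}(r)^2\ge\rho\norm r^2$ with $\rho:=\gamma^2\eta/(8H^2)$. Taking $\Phi=0$ shows that $d_2^{P_i}(r)\le\norm r$. The claim follows from \eqref{eq:chernoff}, applied on the orthogonal complement of the constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
\emph{One record.} Let $T$ be the number of failures before the first success in trials with success probability $q$, and let $Y:=\sum_{j=1}^T1/j+\log q$. The error of one record is $-\lambda Y$. Let $X$ be a sum of $T+1$ independent standard exponential variables. Then $qX$ is standard exponential, and $\E[\log X\mid T]=\psi(1)+\sum_{j=1}^T1/j$, where $\psi$ is the digamma function. So $Y=\E[\log(qX)-\psi(1)\mid T]$. Jensen's inequality and the Taylor series of $\log\Gamma$ give
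\begin{equation}\label{eq:mgf}
\E e^{\theta Y}\le\Gamma(1+\theta)e^{-\theta\psi(1)}=\exp\sum_{j\ge2}\frac{\zeta(j)(-\theta)^j}j\le e^{2\theta^2}\qquad\text{for }|\theta|\le\tfrac12 .
\end{equation}

\emph{Least squares.} Condition on environments satisfying \eqref{eq:main}. Define $B$ on $\ker(\Div)$ by $BF:=(\Pi_iP_iF)_{i\le k}$, so that $\norm{(B^*B)^{-1}}\le2K/k$. Let $e_i:=y_i-\lambda\log\pi_i$. By \eqref{eq:soft}, $\Pi_iy_i=\Pi_iP_iC(R)+\Pi_ie_i$, and hence
\[
\hat R-C(R)=(B^*B)^{-1}B^*e .
\]
Fix a transition $t$ with indicator function $1_t$. The error at $t$ is $\ip{c,e}$, where $c:=B(B^*B)^{-1}C(1_t)$. We have $\norm c_2^2\le2K/k$. Since $\norm{\Pi_iP_i}\le1$, each block also satisfies $\norm{c_i}_2\le2K/k$.

The error at $t$ divided by $\lambda$ is thus a weighted sum of independent variables satisfying \eqref{eq:mgf}, in which each weight $-c_i(s,a)/m$ occurs $m$ times. Both the sum of the squared weights and the largest absolute weight are at most $v:=2K/(km)$. Let $x:=\varepsilon/(2H\lambda)\le2$. The exponential Markov inequality with parameter $x/(4v)$ is then within the range of \eqref{eq:mgf}, and gives
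\[
\Pr\Big[|\hat R(t)-C(R)(t)|>\frac\varepsilon{2H}\Big]\le2e^{-x^2/(8v)}=2\exp\Big(-\frac{\varepsilon^2km}{64KH^2\lambda^2}\Big)\le\frac\delta N .
\]
A union bound over $t$ and \eqref{eq:returns} finish the proof.
\end{proof}

\subsection{Exact identification and misspecification}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Fix a subspace $W\subseteq\ker(\Div)$. Let $P$ be $\sigma$-spread and let $W'$ consist of the elements of $W$ that are invisible in $P$. We claim that
\[
\E\dim W'\le(1-\sigma/2)\dim W .
\]
Applying this $k$ times, the space of divergence-free rewards that are invisible in all $P_i$ has expected dimension at most $Ne^{-k\sigma/2}\le\delta$, which proves the proposition.

Let $\Psi_bF$ be the value function under $P$ and $F$ of always playing $a_b$. It is the unique potential for which $P(F+\grad\Psi_bF)$ vanishes on all rows with action $a_b$. Let $G_bF$ be the restriction of $F+\grad\Psi_bF$ to the transitions of rows in $Z_b$, extended by zero. The linear map $G_b$ depends only on rows outside $Z_b$. Write $r_b:=\dim G_bW$.

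If $G_0F=0$, then $F+\grad\Psi_0F$ vanishes on all transitions with action $a_1$, so $\Psi_1F=\Psi_0F$. If in addition $G_1F=0$, then $F$ is a gradient. Since $W$ contains no nonzero gradient, $r_0+r_1\ge\dim W$.

If $F$ is invisible, then the potential hiding it equals $\Psi_bF$, so $PG_bF=0$. Thus $\dim W-\dim W'$ is at least the rank of $P$ on $G_bW$. Condition on the rows outside $Z_b$ and pick an orthonormal basis $f_1,\dots,f_{r_b}$ of $G_bW$. Because $\norm P\le1$, this rank is at least $\sum_j\norm{Pf_j}_2^2$, whose conditional expectation is at least $\sigma r_b$. Averaging over $b\in\{0,1\}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
Form $j$ disjoint batches of $m:=\lceil Ke^{\Lambda/j}\rceil$ environments. Let $L_i$ be the map from Lemma~\ref{lem:lift} for $P_i$, and define
\[
T_r:=I-\frac1m\sum_{i\text{ in batch }r}P_i^*L_i .
\]
These are independent random maps from $\ker(\Div)$ to itself. By Lemma~\ref{lem:lift},
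\[
\E\norm{T_rg}_2^2\le\frac Km\norm g_2^2,\qquad\norm{T_rg}_1\le K\norm g_1 .
\]
Let $T:=T_j\cdots T_1$. Summing over an orthonormal basis of $\ker(\Div)$, the expected squared Frobenius norm of $T$ is at most $N(K/m)^j\le\delta/(4N)$. So with probability at least $1-\delta$, the operator norm of $T$ is at most $1/(2\sqrt N)$. On this event, all $g\in\ker(\Div)$ satisfy
\[
\norm{Tg}_1\le\sqrt N\norm{Tg}_2\le\tfrac12\norm g_1 .
\]

Now take any $F$ and let $\varepsilon:=\max_id_\infty^{P_i}(F)$. By linear programming duality,
\[
d_\infty(F)=\max\{\ip{g,F}:\Div g=0,\ \norm g_1\le1\}.
\]
Let $g_0$ be a maximizer and $g_r:=T_rg_{r-1}$, so that $\norm{g_r}_1\le K^r$. By \eqref{eq:test} and Lemma~\ref{lem:lift}(iv), $\ip{g_{r-1}-g_r,F}\le(K-1)K^{r-1}\varepsilon$. Summing over $r$,
\[
d_\infty(F)\le(K^j-1)\varepsilon+\ip{g_j,F}\le K^j\varepsilon+\tfrac12d_\infty(F).
\]
That proves $\kappa\le2K^j$.

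For the last claim, take $j:=\lceil2\Lambda/\log k\rceil$. We have $\Lambda\ge2$ and $\log k\ge4$, so $j\le\Lambda$. Also $e^{\Lambda/j}\le\sqrt k$. Hence $jm\le2K\Lambda\sqrt k\le k$, and $K^j\le Ke^{2\Lambda\log K/\log k}$.
\end{proof}

\subsection{Lower bounds}

Theorems~\ref{thm:threshold} and~\ref{thm:suplower} both follow from one construction.

\begin{lemma}\label{lem:loops}
Let $k,n\ge2$, $\ell:=\lceil\log_2k\rceil$, $\alpha\in(0,1)$ and $2\le p\le H/\ell$. Assume that
\begin{equation}\label{eq:subcritical}
\ell\sigma^\alpha\big(1+k(p/H)^{\alpha p}\big)\le2^{-19}.
\end{equation}
There is a transition graph with $n$ states, two actions and $D\le4$, together with $k$ independent $\sigma$-spread environments, such that with probability at least $9/10$ some $F$ has both of the following properties.
\begin{enumerate}[(i)]
\item $\sum_id_p^{P_i}(F)^p\le20(64\ell)^{1/\alpha}(n-1)^{-(1-\alpha)/\alpha}$.
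\item In some deterministic environment and from some initial state, the best returns under $F$ are $1$ and the worst are $0$. In particular, $d_\infty(F)\ge1/(2H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build an exactly invisible reward on an infinite graph, then show that it decays, and finally truncate the graph.

\emph{The environments.} The states are the finite words over $\{0,1,\star_0,\star_1\}$. The \emph{children} of a word $x$ are its four extensions by one letter. The row $(x,a_b)$ has the allowed successors $x$, $x0$, $x1$ and $x\star_b$.

Give each $i\in\{1,\dots,k\}$ a different code $w_i\in\{0,1\}^\ell$. We say that $i$ \emph{owns} $x$ if $|x|$ is a positive multiple of $\ell$ and $x$ ends with $w_i$. In addition, $1$ owns the empty word $\varnothing$. The \emph{default move} of environment $i$ at $x$, for both actions, is to stay at $x$ if $i$ owns $x$. Otherwise, it is to append bit number $(|x|\bmod\ell)+1$ of $w_i$. From any word, default moves reach a word owned by $i$ in at most $2\ell-1$ steps.

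Each row of each environment independently makes its default move with probability $1-32\sigma$. With probability $32\sigma$, the row $(x,a_b)$ is instead \emph{perturbed}. It then puts mass $1/2$ on $x\star_b$ and mass $1/2$ on a uniformly random one of its four successors. For a function $f$ on these successors with value $f_\star$ at $x\star_b$,
\[
\E\ip{p_z,f}^2\ge8\sigma\Big(f_\star^2+\frac14\sum_{v\ne x\star_b}(f_\star+f_v)^2\Big)\ge\sigma\norm f_2^2,
\]
where we used $f_v^2\le2(f_\star+f_v)^2+2f_\star^2$. So the environments are $\sigma$-spread.

\emph{An invisible reward.} We define potentials $V_1,\dots,V_k$ by induction on word length. Set $V_1(\varnothing):=1$ and $V_i(\varnothing):=0$ for $i\ne1$. Write $W(x):=V_o(x)$ if $x$ has an owner $o$, and $W(x):=0$ otherwise. For a child $y$ of $x$, set
\[
\gamma V_i(y):=
\begin{cases}
0&\text{if neither row of $P_i$ at $x$ puts mass on $y$},\\
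V_i(x)+\dfrac{V_i(x)-W(x)}H&\text{if $y=x\star_b$ and $P_i(x|x,a_b)=\frac12$},\\
V_i(x)&\text{otherwise}.
\end{cases}
\]
Let $F(x,a,x):=W(x)/H$ for both actions, and let $F$ be zero on all other transitions.

We check that $P_i(F+\grad V_i)=0$. On the self-loop at $x$, the function $F+\grad V_i$ equals $(W(x)-V_i(x))/H$. If a row stays at $x$ with probability $1$, then $i$ owns $x$ and this value is zero. If it stays with probability $1/2$, the value is cancelled by the transition to $x\star_b$. Every other row moves only to children $y$ with $\gamma V_i(y)=V_i(x)$.

\emph{Decay.} Let $\mu_i(x):=\E|V_i(x)|^p$. The values $V_1(x),\dots,V_k(x)$ depend only on rows at proper prefixes of $x$, so they are independent of the rows at $x$. Since $H\ge2$, we have $\gamma^{-H}\le4$ and thus $\gamma^{-p}\le4^{1/\ell}$. If the default move of $i$ leads from $x$ to its child $y$, it follows that
\begin{equation}\label{eq:default}
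\mu_i(y)\le4^{1/\ell}\mu_i(x).
\end{equation}
For any other child $y$, $V_i(y)$ is zero unless a row of $P_i$ at $x$ is perturbed, which has probability at most $64\sigma$. For $A,B\ge0$, distinguishing whether $B\le A/p$ shows that $(A+B)^p\le e(A^p+(pB)^p)$. We apply this with $A=(1+1/H)|V_i(x)|$ and $B=|W(x)|/H$. Using $(1+1/H)^p\le e$ and $64\cdot4e^2\le2^{11}$, we get
\begin{equation}\label{eq:seed}
\mu_i(y)\le2^{11}\sigma\big(\mu_i(x)+(p/H)^p\,\E|W(x)|^p\big).
\end{equation}

Call $(y,i)$ a \emph{seed} if $y=\varnothing$ or if $y$ is not reached from its parent by the default move of $i$. Every pair $(x,i)$ lies on the default path from a seed $(y,i)$ with $|y|\le|x|$. Such a path has at most $2\ell$ words, and by \eqref{eq:default}, $\mu_i$ grows along it by a factor of at most $16$. Consider the finite sum $S_t:=\sum_{|x|\le t}\sum_i\mu_i(x)^\alpha$. Each word has four children and at most one owner, so \eqref{eq:seed} and subadditivity of $v\mapsto v^\alpha$ give
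\[
S_t\le32\ell\sum_{\substack{\text{seeds }(y,i)\\|y|\le t}}\mu_i(y)^\alpha
\le32\ell\Big(1+2^{13}\sigma^\alpha\big(1+k(p/H)^{\alpha p}\big)S_t\Big)\le32\ell+\tfrac12S_t .
\]
The last step is \eqref{eq:subcritical}. Letting $t\to\infty$, we find that $\mu(x):=\sum_i\mu_i(x)$ satisfies $\sum_x\mu(x)^\alpha\le64\ell$.

\emph{Truncation.} Keep $\varnothing$ and the $n-2$ other words with the largest $\mu(x)$. This set is not random. Merge all remaining words into one absorbing state $\bot$, and set $V_i(\bot):=0$ and $F(\bot,a,\bot):=0$. The environments remain $\sigma$-spread, because pulling a function back from the merged successors to the original ones cannot decrease its norm.

Each discarded word $y$ has $\mu(y)^\alpha\le64\ell/(n-1)$, so
\[
\sum_{y\text{ discarded}}\mu(y)\le(64\ell)^{1/\alpha}(n-1)^{-(1-\alpha)/\alpha}.
\]
On the truncated graph, $P_i(F+\grad V_i)$ is zero at $\bot$. At any other row $(x,a)$, it equals $-\gamma\sum_yP_i(y|x,a)V_i(y)$, where the sum is over the discarded children of $x$ and uses the original probabilities. Its $p$th power is at most $\sum_y|V_i(y)|^p$ in absolute value. Summing over rows and environments,
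\[
\E\sum_i\norm{P_i(F+\grad V_i)}_p^p\le2\sum_{y\text{ discarded}}\mu(y).
\]
Markov's inequality now gives (i).

For (ii), consider the environment in which $(\varnothing,a_0)$ stays at $\varnothing$ and every other row appends $0$, until $\bot$ is reached. Starting from $\varnothing$, the only nonzero reward that can be collected is $1/H$ per step on the self-loop at $\varnothing$. So the returns range from $0$ to $1$, and \eqref{eq:returns} gives the bound on $d_\infty(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We apply Lemma~\ref{lem:loops} with $p=2$ and $\alpha=(1+\beta)/2$. We have $\ell\le2H^{1/4}$ and $\ell\le1+\log_2K$. So for large $H$, we have $p\le H/\ell$, and the left side of \eqref{eq:subcritical} is at most
\[
2H^{-1/4}+16(1+\log_2K)K^{\beta-\alpha}.
\]
This tends to zero as $H\to\infty$, since $K\ge4H^3$. The resulting $F$ satisfies $\norm{C(F)}_2^2\ge1/(4H^2)$ and
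\[
\sum_id_2^{P_i}(F)^2\le40(64\ell)^2n^{-(1-\beta)/2}.
\]
Finally, $160(64\ell)^2H^2\le H^3$ for large $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suplower}]
We apply Lemma~\ref{lem:loops} with $\alpha=1/2$ and $p=4\log k/\log H$. For large $H$, we have $4\le p\le H^{1/4}$ and $\ell\le2H^{1/4}$. Thus $p\le H/\ell$ and $k(p/H)^{p/2}\le kH^{-3p/8}\le1$. The left side of \eqref{eq:subcritical} is then at most $4H^{-1/4}$, so the lemma applies. For large $H$, the resulting $F$ satisfies
\[
\max_id_\infty^{P_i}(F)\le\Big(\frac{20(64\ell)^2}{n-1}\Big)^{1/p}\le(H/n)^{1/p}\le H^{1/4}n^{-1/p}.
\]
Together with $d_\infty(F)\ge1/(2H)$, this proves (i).

For (ii), take the rewards $\pm cF$ with $c:=\varepsilon n^{1/p}/(2H^{5/4})$. In each $P_i$, they can be shaped so that all expected rewards are at most $\varepsilon/(2H)$ in absolute value. Shaping does not change the soft-optimal policy, by \eqref{eq:soft}. The soft Bellman operator is a $\gamma$-contraction in the maximum norm, so the soft $Q$-function and value function of the shaped reward are each within $\varepsilon/2$ of those of the zero reward. The soft-optimal policy for the zero reward is uniform. Hence the uniform policies are $\varepsilon$-misspecified for both $cF$ and $-cF$.

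In the environment from Lemma~\ref{lem:loops}(ii), a policy with expected returns $J$ under $F$ has regret $c(1-J)$ for $cF$ and regret $cJ$ for $-cF$. One of these is at least $c/2$, which exceeds $\kappa_0\varepsilon$ for large $H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
For any integer $J\ge1$, take the complete $8$-ary tree of depth $MJ$. Each of the two actions leads to its own four children, and the leaves are absorbing. Then $|\cS|\le2\cdot8^{MJ}$. Split each path from the root to a leaf into $J$ \emph{segments} of length $M$. Call a segment \emph{shared} if at least two environments use all of its transitions.

The segments of one path are shared independently, each with probability at most $k^216^{-M}$. The probability that some path has at least $7J/8$ shared segments is thus at most
\[
8^{MJ}\,2^J\,(k^216^{-M})^{7J/8}\le(2k^22^{-M/2})^J\le16^{-J}.
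\]
From now on, assume that there is no such path.

We assign a vector $u(x)\in\R^k$ to each state, starting with $u=(1,0,\dots,0)$ at the root. Let $\operatorname{mid}(x)$ and $\operatorname{width}(x)$ be the midpoint and length of the smallest interval containing the entries of $u(x)$. For $y$ other than the root, let $x$ be its nearest proper ancestor whose depth is a multiple of $M$. Set $u_i(y):=u_i(x)$ if $P_i$ uses the entire path from $x$ to $y$, and $u_i(y):=\operatorname{mid}(x)$ otherwise. Then $u_i$ is constant along every transition used by $P_i$. The width cannot increase across a segment, and it at least halves across a segment that is not shared. So every leaf has width at most $2^{-J/8}$.

Let $V_i(x):=\gamma^{-\operatorname{depth}(x)}u_i(x)$. Let $F$ equal $\gamma^{-MJ}\operatorname{mid}(y)/H$ on the self-loops at each leaf $y$, and zero elsewhere. Then $P_i(F+\grad V_i)$ vanishes away from the leaves. Since $\gamma^{-MJ}\le4^{MJ/H}\le2^{J/16}$, its absolute value at the leaves is at most $\varepsilon:=2^{-J/16}/(2H)$.

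A trajectory of $P_i$ from the root therefore has returns within $H\varepsilon$ of the value of $V_i$ at the root. Comparing $i=1$ and $i=2$ in \eqref{eq:returns} gives $d_\infty(F)\ge(1-2H\varepsilon)/(2H)$. Hence
\[
\kappa\ge2^{J/16}-1\ge(|\cS|/2)^{1/(48M)}-1 .\qedhere
\]
\end{proof}

\end{document}
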